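# Sparse Recovery with Mostly Shuffled Labels: A Practical Estimator and a Matching Low-Degree Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $y=\Pi X\beta+w$, where $X\in\mathbb R^{n\times p}$ is standard Gaussian, $\beta$ is $k$-sparse, and the unknown permutation $\Pi$ is independent of $X$ and moves at most $h$ rows. Zhang and Li gave an efficient estimator for $h\lesssim n/\log n$. We ask how far this restriction can be relaxed when $k=p^{\theta+o(1)}$ for a fixed $\theta\in(0,1)$ and $k\le n\le p^{O(1)}$. The critical number of unmoved rows is
$$m^*=\sqrt{2nk\log(p/k)}.$$
If $n-h\ge(1+\delta)m^*$, $n\ge C_0k\log p$ for a large constant $C_0$, and $\mathsf{snr}\ge n^5\log n$, then an estimator using $O(np\log n)$ operations recovers $\Pi$ with high probability. If $n-h\le(1-\delta)m^*$, then no estimator of $\beta$ that is a polynomial of degree $p^{c}$ in $X$, for a small $c>0$, is asymptotically better in the worst case than the zero vector. This holds even without noise and with arbitrary dependence on $y$. The lower bound is unconditional for this class of estimators, and is only evidence of hardness for general efficient algorithms.

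## 1 Introduction

The subject of this paper is the sensing relation
$$y=\Pi X\beta+w .$$
One observes the responses $y\in\mathbb R^n$ and the design $X\in\mathbb R^{n\times p}$, and seeks the permutation matrix $\Pi$ and the $k$-sparse signal $\beta$. The model describes, for example, a regression on two files that were merged with unreliable identifiers.

Zhang and Li (2023) showed that exhaustive search recovers an arbitrary permutation from $n\gtrsim k\log p$ samples at a polynomial signal-to-noise ratio. Their practical estimator treats the permuted rows as sparse outliers. Its guarantee (their Theorem 5) allows $h\lesssim n/\log n$ permuted rows, which they note is a logarithmic factor short of order $n$.

We show that a practical estimator can tolerate a permuted fraction that tends to one, and we give a matching barrier. Both results are expressed through one quantity:

> A sample with $n-h$ unmoved rows has effective size $(n-h)^2/n$, and the threshold is reached when this size equals $2k\log(p/k)$.

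**Related work.** Pananjady et al. (2018) and Lufkin et al. (2024) determined the signal-to-noise ratio needed to recover $\Pi$ without computational constraints. Gong et al. (2026) studied detection and estimation of $\beta$ under a full shuffle, including sparse signals. Li (2025) proved a low-degree lower bound for detection with a full shuffle and a dense signal.

Efficient estimators for partial shuffles usually follow the outlier approach of Slawski and Ben-David (2019). The $\ell_1$ regression result of Karmalkar and Price (2019) applies to arbitrary corruptions and reaches $h<0.239\,n$. A vanishing fraction of clean rows has been studied when the other rows receive additive noise independent of the design; see Diakonikolas et al. (2025) and Compton and Schramm (2026). A shuffle is not of that type, since the error in a moved row is correlated with that row.

For sparse regression with correct labels, $2k\log(p/k)$ is the predicted algorithmic threshold (Gamarnik and Zadik, 2017). Bandeira et al. (2022) attain it for binary signals by thresholding. Their low-degree lower bound concerns detection and matches the constant only as $\theta\to0$. Our lower bound concerns estimation. It builds on the cumulant method of Schramm and Wein (2022), in the dual form used by Sohn and Wein (2025).

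**Contributions.** The following statements hold in the regime $k=p^{\theta+o(1)}$, $0<\theta<1$, $k\le n\le p^{O(1)}$.

- We prove that low-degree estimators have trivial risk when $n-h\le(1-\delta)m^*$ (Theorem 1). The proof works with exact permutations and noiseless labels. Above $m^*$, polylogarithmic degree suffices for noiseless binary signals (Proposition 1), so the constant is exact for every $\theta$.
- We give an $O(np\log n)$ estimator that recovers $\Pi$ when $n-h\ge(1+\delta)m^*$, $n\gtrsim k\log p$ and $\mathsf{snr}\ge n^5\log n$ (Theorem 2). It applies to every $k$-sparse signal. Support recovery follows under the usual condition on the smallest coefficient (Corollary 1).

**Notations.** We write $x_i$ for the rows of $X$ and $X_j$ for its columns. The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and tensors, and that of $L^2(\gamma)$ for functions, where $\gamma$ is the standard Gaussian measure. The orthonormal Hermite polynomials are $H_j$, and $H_{\mathbf i}$ is their product over a multi-index $\mathbf i$. The number of rows moved by $\Pi$ is $\mathsf d_H(\Pi,I)$. "With high probability" means with probability $1-o(1)$.

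## 2 Problem Statement

We observe $X$ and
$$y=\Pi X\beta+w,\qquad X_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1),\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $\|\beta\|_0\le k$ and $\mathsf d_H(\Pi,I)\le h$. The pair $(\Pi,\beta)$, the design and the noise are independent. We put $\mathsf{snr}=\|\beta\|^2/\sigma^2$.

Throughout, $p\to\infty$ and
$$k=p^{\theta+o(1)},\qquad k\le n\le p^{B},\tag{2}$$
for fixed $\theta\in(0,1)$ and $B\ge1$. Constants may depend on $\theta$, $B$ and the margin $\delta$. We abbreviate
$$n_0=2k\log(p/k),\qquad m^*=\sqrt{n\,n_0}.$$
Under (2) we have $n_0\asymp k\log p$.

An estimator $\hat\beta(X,y)$ has *degree $D$* if each coordinate is a polynomial of total degree at most $D$ in the entries of $X$. Its coefficients may be arbitrary measurable functions of $y$. In particular, it may sort or bin the responses at no cost.

## 3 Computational Lower Bound

**Theorem 1.** *Assume (2), fix $\delta\in(0,1)$, and let $n-h\le(1-\delta)m^*$. There is a prior on $(\Pi,\beta)$, supported on $\mathsf d_H(\Pi,I)\le h$ and on unit vectors $\beta\in\{0,k^{-1/2}\}^p$, with the following property. Uniformly over $\sigma\ge0$ and over all estimators of degree $D\le\min\{k,p/k\}^{\delta/40}$,*
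$$\mathbb E\|\hat\beta-\beta\|^2\ge1-o(1).$$

The zero vector has risk $1$. Since $\sqrt k\beta$ is the indicator of the support, the theorem excludes even partial support estimation in mean square. When $n\gtrsim k\log p$ and the noise is small, a recovered permutation yields $\beta$ through the Lasso. The theorem is therefore also evidence against efficient permutation recovery.

We first explain the threshold informally. For a unit signal and small noise, the vector $X^\top y/\|y\|$ behaves like
$$\frac{n-h}{\sqrt n}\,\beta+\mathcal N(0,I_p).$$
A support coordinate has mean $(n-h)/\sqrt{nk}$. The $k$ support coordinates stand out from the others once this mean exceeds $\sqrt{2\log(p/k)}$, that is, once $n-h>m^*$. Theorem 1 says that below this level, low-degree interactions between columns do not help. The next proposition makes the positive direction precise.

**Proposition 1.** *Assume (2) and $\sigma=0$. Let $\beta\in\{0,k^{-1/2}\}^p$ be a unit vector and let $\Pi$ have exactly $m\ge(1+\delta)m^*$ fixed points. An estimator of degree $O(\log^3p)$, which depends on $m$, has risk $o(1)$.*

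*Proof outline for Theorem 1.* Just below the threshold, a few support columns have an unusually large correlation with $y$ and can be identified. They would dominate a direct moment calculation. We therefore reveal those columns, together with a noisy value of the correlation for each remaining support column. Each remaining column then has a squared density norm of at most $(p/k)^{1-c}$, and it is hidden among about $p/k$ Gaussian columns.

To control the dependence created by the permutation, we shuffle within $k$ independent groups of rows. A cycle count and hypercontractivity bound the posterior cumulants in each group. An expansion in connected diagrams then bounds the contribution of all interactions. The details are in Appendix A.

**Remark 1.** The case $h=0$ is allowed. It gives the low-degree estimation threshold $n=2k\log(p/k)$ for ordinary sparse regression, for every $\theta\in(0,1)$.

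**Remark 2.** Low-degree bounds do not cover all efficient algorithms. Lattice reduction is a known exception in regression problems with zero or exponentially small noise; see Hsu et al. (2017). The intended use of Theorem 1 is at polynomial $\mathsf{snr}$.

## 4 Practical Estimator

### 4.1 Permutation recovery

For a smooth function $g$ of two variables and a current estimate $b$, define
$$T_g(b)=\frac1{\sqrt n}\sum_{i=1}^n\Big[g(y_i,x_i^\top b)\,x_i-\partial_2g(y_i,x_i^\top b)\,b\Big].\tag{3}$$
For fixed $b$, Gaussian integration by parts shows that a moved row contributes mean zero. The mean of an unmoved row is a multiple of $\beta$. The correction term is borrowed from generalized approximate message passing (Rangan, 2011), although our analysis does not use state evolution.

We use two families of functions. Put $\epsilon=\delta/10$ and $\ell(x)=M\tanh(x/M)$. For $\tau\in(0,1]$, let
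$$g_\tau(y,t)=\Big(1-\frac\epsilon2\Big)\tau^2\sum_{j=0}^J\sqrt{j+1}\,(1-\tau^2)^{j/2}H_{j+1}(\ell(y))\,H_j(\ell(t)),\tag{4}$$
where $J$ and $M$ are large constants. If the sine of the angle between $b$ and $\beta$ is at most $\tau$, this function amplifies the signal by about $\tau^{-2}$. A weak initial correlation can therefore be improved without further samples.

The second family is built from $\psi(x)=xe^{-x^2/2}$ and gives weight only to small residuals. Compton and Schramm (2026) use a similar localization for additive noise.

Below, $\mathsf{soft}(\cdot\,;t)$ is soft thresholding at level $t$, and $\mathsf{thres}(\cdot\,;k)$ keeps the $k$ entries of largest magnitude.

---

**Algorithm 1.**

- **Input:** $y$, $X$, $k$, and constants $\delta,\tau_*,J,M$. Rescale $y$ so that $\|y\|=\sqrt n$.
- **Stage I: coarse estimation.** Let $b$ be the first coordinate vector and let $\tau=1$. While $\tau>\tau_*/2$, compute $\hat\nu=\big(n^{-1}\sum_ig_\tau(y_i,x_i^\top b)^2\big)^{1/2}$ and update
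$$\tilde b=\mathsf{soft}\Big(T_{g_\tau}(b);(\hat\nu+\epsilon)\sqrt{2\log(p/k)}\Big),\qquad b\leftarrow\frac{\tilde b}{\|\tilde b\|},\qquad\tau\leftarrow\frac{\tau^2}{1+\delta/2}.$$
- **Stage II: refinement.** Let $\tau=\tau_*$. While $\tau>n^{-5/2}(\log n)^{-1/4}$, put $g(y,t)=\psi((y-t)/\tau)$ and update
$$\tilde b=\mathsf{thres}(T_g(b);k),\qquad b\leftarrow\frac{\sqrt n\,\tilde b}{\|X\tilde b\|},\qquad\tau\leftarrow\frac\tau2 .$$
- **Output:** $\hat\Pi=\arg\max_{\Pi'}\langle y,\Pi'Xb\rangle$, computed by sorting.

---

There are $O(\log n)$ updates, each costing $O(np)$ operations. The algorithm does not need $h$, $\sigma$ or $\|\beta\|$.

**Theorem 2.** *Assume (2) and fix $\delta\in(0,1)$. There are constants $\tau_*,J,M,C_0$ with the following property. If*

1. *$n\ge C_0k\log p$,*
2. *$n-h\ge(1+\delta)m^*$, and*
3. *$\mathsf{snr}\ge n^5\log n$,*

*then $\mathbb P(\hat\Pi=\Pi)\to1$, uniformly over nonzero $k$-sparse $\beta$ and over $\Pi$ with $\mathsf d_H(\Pi,I)\le h$.*

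For example, if $n=k^2$, it suffices that a fraction of order $\sqrt{\log p/k}$ of the rows stays in place.

**Remark 3.** We have not optimized the third condition. At $h\asymp n/\log n$, Theorem 5 of Zhang and Li (2023) asks for $\mathsf{snr}\gtrsim n^{5+2\varepsilon}$, which is stronger. For small $h$ and $k$, their requirement is closer to the optimal order $n^4$.

### 4.2 Support set detection

As in Zhang and Li (2023), we apply the Lasso to $(X,\hat\Pi^\top y)$.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\sigma>0$, $\|\beta\|_0=k$, and every nonzero entry satisfies $|\beta_j|\ge C_1\sigma\sqrt{\log p/n}$. For suitable $C_0,C_1,C_2$, the minimizer of*
$$\frac1{2n}\|\hat\Pi^\top y-Xb\|^2+C_2\sigma\sqrt{\frac{\log p}{n}}\,\|b\|_1$$
*has the same signed support as $\beta$ with high probability.*

*Proof.* The pair $(X,\Pi^\top y)$ follows the ordinary Gaussian linear model. For that model, Theorem 3 of Wainwright (2009) gives this conclusion under the stated conditions on $n$, the penalty and the coefficients, when $k\to\infty$ and $p-k\to\infty$. By Theorem 2, $\hat\Pi=\Pi$ with high probability. ∎

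## 5 Conclusion

In the regime (2), with $n\gtrsim k\log p$ and $\mathsf{snr}\ge n^5\log n$, the restriction $h\lesssim n/\log n$ can be replaced by
$$h\le n-(1+\delta)\sqrt{2nk\log(p/k)}.$$
Once $1+\delta$ is replaced by $1-\delta$, low-degree estimators of the signal fail, although exhaustive search still succeeds at a sufficiently large polynomial $\mathsf{snr}$.

We have not determined the exact constant for arbitrary signals when $n$ is a small multiple of $k\log p$. Nor have we derived the lower bound from a standard complexity assumption.

## Appendix A. Proof of the Computational Lower Bound

### A.1 Proof of Theorem 1

Conditional on $w$, a degree-$D$ estimator is a degree-$D$ estimator for the noiseless model. We may therefore take $\sigma=0$, and also $D\ge1$. Put
$$\alpha=(n-h)/n,\qquad N=\lfloor p/k\rfloor,\qquad\eta=\delta/2.$$

**Step I: the prior.** Split the first $kN$ columns into $k$ *blocks* of size $N$. Let $S$ contain one uniformly chosen column from each block, and set $\beta=k^{-1/2}\mathbf 1_S$.

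Split the rows into $k$ *groups* of sizes $g_a\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. In group $a$, pin a uniformly chosen set of $m_a=\lceil\alpha g_a\rceil$ rows, and permute the other rows uniformly. All choices are independent. At least $n-h$ rows are pinned, and
$$m_a^2/g_a\le2\alpha^2g_a+2=O(\log p).\tag{5}$$

Let $V_b$ be the support column in block $b$, and put $u=X\beta=k^{-1/2}\sum_bV_b$. Then $y=\Pi u$ is standard Gaussian and independent of $\Pi$. Given $(u,y)$, the $V_b$ are jointly Gaussian, with means $u/\sqrt k$ and covariance $(I_k-\mathbf 1\mathbf 1^\top/k)\otimes I_n$.

**Step II: side information.** A subscript $a$ on a vector denotes its restriction to group $a$, padded with zeros when needed. Put
$$e=y/\|y\|,\qquad e^{(a)}=y_a/\|y_a\|,\qquad\Sigma=I-(1-\eta)ee^\top .$$
Given $(u,y)$, we generate the $V_b$ as follows, using fresh randomness at each step.

1. Draw independent standard normals $\xi_1,\dots,\xi_k$, with average $\bar\xi$. Let $R$ index the $\lceil kN^{-\eta^2/4}\rceil$ largest values of $|\xi_b|$. Put $q=|R|/k$ and $k'=k-|R|$. The number $q$ is deterministic, and $q\le p^{-c}$.

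2. Draw a vector $s$ and scalars $o_1,\dots,o_k$ independently, with
$$s\sim\mathcal N\big(\sqrt q\,u,(1-q)I\big),\qquad o_a\sim\mathcal N\Big(\sqrt q\,\langle e^{(a)},u\rangle,\frac{(1-q)\eta}{1-\eta}\Big).$$

3. Define
$$s^*=s+(1-\eta)\Big(\sum_a\langle e,e^{(a)}\rangle o_a-\langle e,s\rangle\Big)e,\qquad z=\frac{u-\sqrt q\,s}{\sqrt{1-q}},\qquad z^*=\frac{u-\sqrt q\,s^*}{\sqrt{1-q}}.$$

4. Draw independent $G_b\sim\mathcal N(0,\Sigma)$, with averages $\bar G_R$ and $\bar G_{R^c}$ over $R$ and $R^c$. Set
$$V_b=\sqrt{1-\eta}\,(\xi_b-\bar\xi)e+\begin{cases}s^*/\sqrt{|R|}+G_b-\bar G_R,&b\in R,\\ z^*/\sqrt{k'}+G_b-\bar G_{R^c},&b\notin R.\end{cases}\tag{6}$$

We check that this gives the right law. The vector $e$ lies in the span of the orthonormal vectors $e^{(a)}$. Hence $s^*\sim\mathcal N(\sqrt qu,(1-q)\Sigma)$ given $(u,y)$. This is the law of $|R|^{-1/2}\sum_{b\in R}(u/\sqrt k+G_b-\bar G)$, where $\bar G$ is the average over all blocks. That sum is independent of the deviations from the averages within $R$ and within $R^c$.

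Thus, given $(u,y,\xi)$, the second terms in (6) have the joint law of $(u/\sqrt k+G_b-\bar G)_b$. Adding the first terms changes $\Sigma$ into $I$, as required.

Let $\mathcal G$ be generated by $y,\xi,s,o$, all columns in the blocks of $R$, and the last $p-kN$ columns. The revealed columns are functions of $(y,\xi,s,o)$ and independent randomness. So the law of $z$ given $\mathcal G$ is its law given $(y,s,o)$, which is a product over the groups. Also, $z^*-z$ is $\mathcal G$-measurable and has norm $O_{\mathbb P}(\sqrt q)$.

Write $\bar z=\mathbb E[z\mid\mathcal G]$ and $\mu_b=\mathbb E[V_b\mid\mathcal G]$. By (6), with sums over $b\notin R$,
$$\log\mathbb E\Big[e^{\sum_b\langle t_b,V_b\rangle}\,\Big|\,\mathcal G\Big]=\sum_b\Big(\langle\mu_b,t_b\rangle+\tfrac12t_b^\top\Sigma t_b\Big)+\Psi\Big(\frac{\sum_bt_b}{\sqrt{k'}}\Big),\tag{7}$$
where, for $t$ near zero and symmetric tensors $K_d$,
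$$\Psi(t)=\log\mathbb E\big[e^{\langle t,z-\bar z\rangle}\mid\mathcal G\big]-\tfrac12t^\top\Sigma t=\sum_{d\ge2}\frac{\langle K_d,t^{\otimes d}\rangle}{d!}.$$

**Step III: the interaction term.** Expand
$$\mathbb E\big[e^{\langle t,z_a\rangle-\|t\|^2/2}\mid\mathcal G\big]=1+\sum_{d\ge1}\langle A_{a,d},t^{\otimes d}\rangle,\qquad t\in\mathbb R^{g_a},$$
with symmetric $A_{a,d}$. By the Hermite generating function,
$$d!\,\|A_{a,d}\|^2=\sum_{|\mathbf i|=d}\mathbb E[H_{\mathbf i}(z_a)\mid\mathcal G]^2.$$
By Lemma 1 and a union bound, with high probability $\|A_{a,d}\|\le L^{d/2}$ for all $a$ and $d$, where $L=O(\log p)$.

Expand the logarithm and count the compositions of $d$. Its degree-$d$ coefficient then has norm at most $(2\sqrt L)^d$. Tensors from different groups are orthogonal, and the difference between $\Sigma$ and $I$ adds a matrix of norm at most one to $K_2$. Therefore
$$\|K_d\|\le\sqrt k\,d!\,(2\sqrt L)^d+1\le\sqrt{k'}\,\Lambda^d\quad(2\le d\le D),\qquad\Lambda=4D\sqrt L.\tag{8}$$

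**Step IV: the single-column term.** The expected number of $b$ with $|\xi_b|>\eta\sqrt{\log N}$ is at most $kN^{-\eta^2/2}$. With high probability, all such $b$ therefore lie in $R$. Moreover, $\bar\xi=o_{\mathbb P}(1)$ and $\|y\|^2=(1+o_{\mathbb P}(1))n$.

By Lemma 2 and the assumption on $h$, with high probability and uniformly over $b\notin R$,
$$|\langle\mu_b,e\rangle|\le\big(\sqrt2(1-\delta)+\eta+o(1)\big)\sqrt{\log N},\qquad\|\mu_b^\perp\|^2=o(\log N).$$
Here $\mu_b^\perp$ is the component orthogonal to $e$. For $\nu_b=\mathcal N(\mu_b,\Sigma)$, a Gaussian integral gives
$$\Big\|\frac{d\nu_b}{d\gamma}\Big\|^2=\frac1{\sqrt{\eta(2-\eta)}}\exp\Big(\frac{\langle\mu_b,e\rangle^2}{2-\eta}+\|\mu_b^\perp\|^2\Big)\le N^{1-\delta/3}.\tag{9}$$
The last step uses $(\sqrt2(1-\delta)+\eta)^2/(2-\eta)\le1-\delta/2$.

**Step V: conclusion.** Put $\chi=\max\{N^{-\delta/3},1/k'\}$. The bound on $D$ gives $D^2\Lambda\chi^{1/4}\to0$.

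The bounds (8) and (9) hold on a $\mathcal G$-measurable event of probability $1-o(1)$. Given $\mathcal G$, each $\sqrt k\hat\beta_j$ is a polynomial of degree at most $D$ in the $k'N$ unrevealed columns. On that event, Lemma 3 gives
$$\mathbb E\big[\|\hat\beta-\beta\|^2\mid\mathcal G\big]\ge\frac{k'N}{k}\cdot\frac{1-CD\chi}{N}=1-o(1).$$
Taking expectations completes the proof. ∎

### A.2 Proof of Proposition 1

Put $\mu=m/\sqrt{nk}$ and $t_j=\langle X_j,y\rangle/(\mu\|y\|)$. Fix $c_0>0$ with $(1-3c_0)(1+\delta)>1$.

Off the support, $t_j\sim\mathcal N(0,\mu^{-2})$, so $\mathbb P(t_j>1-3c_0)=o(k/p)$. On the support, given $u=X\beta$, the variable $t_j$ is Gaussian with variance at most $\mu^{-2}$ and mean
$$Q=\frac{\sqrt n\,\langle u,\Pi u\rangle}{m\|u\|}.$$
By (14) below, $\mathbb P(|Q-1|>c_0)\le Ce^{-cn_0}$. Hence $\mathbb P(t_j<1-2c_0)=o(1)$.

By Fact 5, there is a polynomial $P$ of degree $O(\log^3p)$ that maps $I=[-\log^2p,\log^2p]$ into $[0,1]$. On $I$ it is at most $1/p$ to the left of $1-3c_0$, and at least $1-1/p$ to the right of $1-2c_0$.

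For every $j$ we have $\mathbb P(t_j\notin I)\le e^{-c\log^5p}$. Since $|t_j|\le\|X_j\|$, the growth bound in Fact 5 gives $\mathbb EP(t_j)^4\le e^{O(\log^4p)}$. By Cauchy–Schwarz, the events $t_j\notin I$ contribute $o(1)$ to the total risk. Thus $\hat\beta_j=P(t_j)/\sqrt k$ has risk $o(1)$. ∎

### A.3 Supporting lemmas for Section 3

For a random vector $Z$, put $S_d=\sum_{|\mathbf i|=d}(\mathbb EH_{\mathbf i}(Z))^2$. We call its law *tame* if $S_d\le L^d$ for all $d\ge1$.

**Lemma 1.** *There is $L\asymp\log p$ such that, for each group $a$, the following three laws are tame with probability $1-O(p^{-2})$: that of $u_a$ given $y$, that of $z_a$ given $(y,s)$, and that of $z_a$ given $(y,s,o)$.*

*Proof.* The groups are independent, so we work in one group and drop the subscript. The first law is the case $q=0$ of the second.

Let $\tilde z=z/2+(\sqrt3/2)G$ with a fresh standard Gaussian $G$. Let $f$ be the conditional density of $\tilde z$ with respect to $\gamma$. Its degree-$d$ Hermite component has squared norm $4^{-d}S_d$. By Fact 2, it suffices to show that $\|f\|\le p^{O(1)}$ with the stated probability.

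The vectors $s$ and $\tilde z$ are independent standard Gaussians. Given them, $u\sim\mathcal N(\sqrt\rho\,x,(1-\rho)I)$, where $\rho=q+(1-q)/4\le1/2$ and $x$ is a standard Gaussian linear combination of $s$ and $\tilde z$. The joint density of $(y,s,\tilde z)$ with respect to $\gamma$ is therefore
$$\Phi=\mathbb E_\Pi\prod_i\mathsf M_{\sqrt\rho}\big(y_i,(\Pi x)_i\big),$$
where $\mathsf M$ is the Mehler kernel of Fact 1.

We use the cycle calculation of Bai and Hsing (2005). Let $\pi,\pi'$ be independent copies of the permutation. Integrate first over $y$, and then over $x$ along each cycle of $\pi^{-1}\pi'$. This gives
$$\|\Phi\|^2=\mathbb E\prod_{\text{cycles }O}\frac1{1-\rho^{|O|}}\le\mathbb E\,2^{\mathrm{cyc}(\pi^{-1}\pi')}.$$

Let $F,F'$ be the pinned sets. A uniform permutation of $j$ points satisfies $\mathbb E2^{\rm cyc}=j+1$. Given $F$ and $\pi'$, the first-return map of $\pi^{-1}\pi'$ to $F^c$ is uniform. So the cycles meeting $F^c$ contribute a factor of at most $g+1$.

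Every other cycle is a cycle of $\pi'$ contained in $F$. It is either a point of $F\cap F'$ or a cycle of $\pi'$ on the complement of $F'$. Since $\mathbb P(A\subseteq F')\le(m_a/g)^{|A|}$ for every set $A$, we obtain from (5)
$$\|\Phi\|^2\le(g+1)^2\,\mathbb E2^{|F\cap F'|}\le(g+1)^2(1+m_a/g)^{m_a}\le p^{O(1)}.$$

Let $\Phi_0$ be the density of $(y,s)$ with respect to $\gamma$. Given $(y,s)$, we have $f=\Phi/\Phi_0$. Moreover,
$$\mathbb P(\Phi_0<p^{-2})\le p^{-2},\qquad\mathbb E\big[\|f\|^2\mathbf 1\{\Phi_0\ge p^{-2}\}\big]\le p^2\|\Phi\|^2.$$
Markov's inequality proves the first two claims.

Finally, the Lebesgue density of $o$ given $(u,y,s,\tilde z)$ is bounded by a constant. Conditioning on $o$ thus multiplies $f$ pointwise by at most $C/r(o)$, where $r$ is the Lebesgue density of $o$ given $(y,s)$. For all $T,t>0$,
$$\mathbb P(r(o)\le t)\le\mathbb P(|o|>T)+2Tt.\tag{10}$$
Since $\mathbb Eo^2=O(n)$, we have $r(o)\ge p^{-O(1)}$ with probability $1-O(p^{-2})$. ∎

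**Lemma 2.** *We have $\|\bar z-\alpha y\|^2=o_{\mathbb P}(k\log p)$.*

*Proof.* We add the observations $y$, $s$ and $o$ in turn.

*The observation $y$.* By symmetry, the restriction of $\mathbb E\Pi$ to group $a$ is $\alpha_aI+(1-\alpha_a)\mathbf 1\mathbf 1^\top/g_a$. If $m_a\ge g_a-1$, we can take $\alpha_a=1$. Otherwise the expected number of fixed points is $m_a+1$, so $\alpha_a=m_a/(g_a-1)$. In both cases $|\alpha_a-\alpha|\le4/g_a$. Hence
$$\mathbb E\big\|\mathbb E[u\mid y]-\alpha y\big\|^2=\|\mathbb E\Pi-\alpha I\|^2\le25k.\tag{11}$$

*The observation $s$.* Let $\varphi$ be the density of $s_a$ given $y$ with respect to $\gamma$. Differentiating the Gaussian convolution gives
$$\mathbb E[z_a\mid y,s]=\sqrt{\frac{1-q}{q}}\;\frac{\nabla\varphi(s_a)}{\varphi(s_a)}.$$
If the law of $u_a$ given $y$ is tame, the Hermite expansion of $\varphi$ yields
$$\|\varphi-1\|^2\le\sum_{d\ge1}(qL)^d=O(qL),\qquad\Big\|\frac{\nabla\varphi}{\sqrt q}-\mathbb E[u_a\mid y]\Big\|^2\le\sum_{d\ge2}d\,q^{d-1}L^d=O(qL^2).$$
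In particular, the conditional law of $s_a$ is within $o(1)$ of $\gamma$ in total variation. With high probability, both differences evaluated at $s_a$ are therefore at most $q^{1/4}$ in size. Since $\|\mathbb E[u_a\mid y]\|^2\le L$, we get
$$\big\|\mathbb E[z_a\mid y,s]-\mathbb E[u_a\mid y]\big\|=o_{\mathbb P}(1).$$

*The observation $o$.* Let $l(z_a)$ be the Lebesgue density of the observed $o_a$ given $(y,s,z_a)$. With moments taken under the law of $z_a$ given $(y,s)$,
$$\bar z_a-\mathbb E[z_a\mid y,s]=\mathrm{Cov}(z_a,l(z_a))/r(o_a).$$
Tameness bounds the operator norm of $\mathrm{Cov}(z_a)$ by $O(L)$. The function $l$ depends on one direction and is $O(\sqrt q)$-Lipschitz. So the numerator has norm $O(\sqrt qL)$. The conditional variance of $o_a$ is $O(1)$. Applying (10) around its conditional mean gives $r(o_a)\ge q^{1/4}$ with high probability.

We conclude that $\mathbb P(\|\bar z_a-\mathbb E[u_a\mid y]\|>1)=o(1)$, uniformly in $a$. By Lemma 1, all these differences have squared norm at most $4L$ with high probability. Their squared norms therefore sum to at most $k+o_{\mathbb P}(kL)$. Together with (11), this proves the lemma. ∎

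**Lemma 3.** *Let $V_1,\dots,V_{k'}$ have the log-moment generating function on the right of (7), with $\Psi(t)=\sum_{d\ge2}\langle K_d,t^{\otimes d}\rangle/d!$. Let $X$ have $k'$ blocks of $N$ columns. In block $b$, a uniformly chosen column equals $V_b$ and the others are standard Gaussian. The positions and the other columns are independent of each other and of $(V_b)$. Let $S$ be the set of chosen positions, and put $\nu_b=\mathcal N(\mu_b,\Sigma)$.*

*Suppose that $D,\Lambda\ge1$, $\chi\ge1/k'$, and*
$$\|K_d\|\le\sqrt{k'}\Lambda^d\ \ (2\le d\le D),\qquad\max_b\|d\nu_b/d\gamma\|^2\le\chi N,\qquad144D^2\Lambda\chi^{1/4}\le1.$$
*Then, for an absolute constant $C$, every column $j_0$ and every polynomial $f$ of degree at most $D$ satisfy*
$$\mathbb E\big(f(X)-\mathbf 1\{j_0\in S\}\big)^2\ge(1-CD\chi)/N.$$

*Proof.* Note that $\chi N\ge1$, so $N\ge2D^2$.

**Step I: an algebra.** For a multi-index $\mathbf i$ on the entries of $X$, let $\mathrm{col}(\mathbf i)$ be the set of columns it uses. Let $\mathcal A$ be the real vector space with basis $[\mathbf i]$, $|\mathbf i|\le D$. Define $[\mathbf i][\mathbf j]=[\mathbf i+\mathbf j]$ if the column sets are disjoint and $|\mathbf i|+|\mathbf j|\le D$. Otherwise the product is zero. This is a commutative algebra with unit $[\mathbf 0]$, and elements without a constant term are nilpotent.

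Make the basis orthogonal, with $\|[\mathbf i]\|^2=\omega(|\mathrm{col}(\mathbf i)|)$, where
$$\omega(r)=(r+1)^2D^r/r!\ge1\qquad(0\le r\le D).$$
Multiplication $\mathcal A\otimes\mathcal A\to\mathcal A$ has operator norm at most $3$. Indeed, its squared norm is the maximum over $r$ of
$$\sum_{r_1+r_2=r}\binom r{r_1}\frac{\omega(r)}{\omega(r_1)\omega(r_2)}\le\sum_{r_1+r_2=r}\Big(\frac1{r_1+1}+\frac1{r_2+1}\Big)^2<9.$$
Define
$$\mathsf m=\sum_{\mathbf i}\mathbb E[H_{\mathbf i}(X)]\,[\mathbf i],\qquad\mathsf c=\sum_{\mathbf i}\mathbb E[\mathbf 1\{j_0\in S\}H_{\mathbf i}(X)]\,[\mathbf i],\qquad\kappa=\mathsf c\,\mathsf m^{-1}.$$

**Step II: reduction to $\|\kappa\|$.** If a set $A$ has $r_b$ columns in block $b$, put
$$P(A)=\prod_b\prod_{0\le i<r_b}(1-i/N),\qquad P^+(A)=\prod_b\prod_{0\le i\le r_b}(1-i/N).$$
Consider the random variable
$$\Gamma=\sum_{|\mathbf j|\le D}\frac{\kappa_{\mathbf j}}{P^+(\mathrm{col}\,\mathbf j)}\,H_{\mathbf j}(X)\,\mathbf 1\{\mathrm{col}(\mathbf j)\cap S=\emptyset\}.$$
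Given $S$, the columns outside $S$ are independent standard Gaussians. The summands are therefore orthogonal. Since $P^+\ge1-D^2/N\ge1/2$, we have $\mathbb E\Gamma^2\le4\|\kappa\|^2$.

For the same reason, $\mathbb E[H_{\mathbf i}H_{\mathbf j}\mathbf 1\{\mathrm{col}(\mathbf j)\cap S=\emptyset\}]$ vanishes unless $\mathbf i=\mathbf j+\mathbf j'$ with disjoint column sets, where $\mathbf j'$ uses at most one column per block. In that case it equals
$$\mathsf m_{\mathbf j'}\,\mathbb P\big(\mathrm{col}(\mathbf j)\cap S=\emptyset\,\big|\,\mathrm{col}(\mathbf j')\subseteq S\big)=\mathsf m_{\mathbf j'}\,\frac{P^+(\mathrm{col}\,\mathbf j)}{P(\mathrm{col}\,\mathbf i)}.$$
The last identity holds block by block. On both sides, a block used by $\mathbf j'$ contributes $1$, and any other block containing $r_b$ columns of $\mathbf j$ contributes $1-r_b/N$. Hence
$$\mathbb E[\Gamma H_{\mathbf i}]=\frac{(\kappa\mathsf m)_{\mathbf i}}{P(\mathrm{col}\,\mathbf i)}=\mathsf c_{\mathbf i}.$$
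Here we used that $\mathsf c_{\mathbf i}\ne0$ forces at most one column per block, in which case $P=1$.

Thus $\mathbb E[f\mathbf 1\{j_0\in S\}]=\mathbb E[f\Gamma]$, and
$$\mathbb E\big(f-\mathbf 1\{j_0\in S\}\big)^2\ge\frac1N-\mathbb E\Gamma^2\ge\frac1N-4\|\kappa\|^2.\tag{12}$$

**Step III: a cumulant formula.** Let $\tilde{\mathbb E}$ be the linear functional on polynomials in $\zeta\in\mathbb R^n$ whose formal moment generating function is $e^\Psi$. It need not be positive. Its first cumulant is zero and its higher cumulants are the $K_d$. By (7), expectations of polynomials in $(V_b)$ can be computed by substituting $V_b^0+\zeta/\sqrt{k'}$, averaging over independent $V_b^0\sim\nu_b$, and applying $\tilde{\mathbb E}$.

For a column $j$ in block $b$, define the $\mathcal A$-valued polynomials
$$U_j(\zeta)=\sum_{\mathrm{col}(\mathbf i)=\{j\}}\mathbb E\,H_{\mathbf i}\Big(V_b^0+\frac\zeta{\sqrt{k'}}\Big)[\mathbf i],\qquad Z_b=\frac1N\sum_{j\in\text{block }b}U_j .$$
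With $b_0$ the block of $j_0$, put
$$W=\sum_b\log(1+Z_b),\qquad F=(1+U_{j_0})(1+Z_{b_0})^{-1}.$$
Averaging over the positions gives $\mathsf m=\tilde{\mathbb E}e^W$ and $\mathsf c=N^{-1}\tilde{\mathbb E}[Fe^W]$. Differentiating $\log\tilde{\mathbb E}e^{tF+W}$ formally at $t=0$ yields the finite sum
$$\kappa=\frac1N\sum_{r\ge0}\frac1{r!}\,\mathrm{cum}(F,\underbrace{W,\dots,W}_{r}).\tag{13}$$

**Step IV: bounds on $F$ and $W$.** Write an $\mathcal A$-valued polynomial as $Q(\zeta)=\sum_dQ_d\zeta^{\otimes d}$, with symmetric linear maps $Q_d$. Put
$$\varrho=\sqrt{k'/D},\qquad\|Q\|_*=\sum_d\varrho^d\|Q_d\|_{\rm op}.$$
By Step I, $\|QQ'\|_*\le3\|Q\|_*\|Q'\|_*$.

For a polynomial $\phi$ of degree at most $D$ on $\mathbb R^n$, Cauchy–Schwarz and Fact 1 give
$$\|\mathbb E_{\nu_b}\nabla^d\phi\|\le\sqrt{\chi N}\,D^{d/2}\|\phi\|.$$
By duality and $\omega(1)=4D$, it follows that $\|(U_j)_d\|_{\rm op}\le2\sqrt{D\chi N}\,\varrho^{-d}/d!$. Different columns give orthogonal ranges, so
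$$\|U_j\|_*\le6\sqrt{D\chi N},\qquad\|Z_b\|_*\le6\sqrt{D\chi}\le1/6.$$
The power series give $\|\log(1+Z_b)\|_*\le12\sqrt{D\chi}$ and $\|(1+Z_b)^{-1}\|_*\le2$. The logarithms from different blocks also have orthogonal ranges. Therefore
$$\|F\|_*\le42\sqrt{D\chi N},\qquad\|W_d\|_{\rm op}\le12\sqrt{k'D\chi}\,\varrho^{-d}.$$
Finally, the range of $(U_j)_d$ is spanned by elements $[\mathbf i]$ with $|\mathbf i|\ge d$. Sums and products preserve this property, so $F_d$ and $W_d$ have it too.

**Step V: summing the diagrams.** Expand each cumulant in (13) by multilinearity, with degrees $d_0,\dots,d_r$ in $\zeta$ and $\ell=\sum_id_i$. If $r\ge1$, only terms with every $d_i\ge1$ survive. By the last observation in Step IV, only $\ell\le D$ contributes.

By Fact 3, each term is a sum over the partitions of the $\ell$ copies of $\zeta$ that connect the $r+1$ arguments. Consider a partition with $v$ parts. Singletons contribute zero, so we may assume $v\le\ell/2$. Connectivity gives $\ell\ge r+v$.

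The contribution of this partition is obtained by applying $F_{d_0}\otimes W_{d_1}\otimes\dots\otimes W_{d_r}$ to a tensor product of $v$ cumulant tensors, and then multiplying in $\mathcal A$. Its norm is at most
$$\begin{aligned}
3^r\|F\|_*\big(12\sqrt{k'D\chi}\big)^r\varrho^{-\ell}\,k'^{\,v/2}\Lambda^\ell
&=\|F\|_*(36\sqrt D)^r(\sqrt D\Lambda)^\ell\,\chi^{r/2}\,k'^{-(\ell-r-v)/2}\\
&\le\|F\|_*(36D\Lambda)^\ell\chi^{(\ell-v)/2}\\
&\le\|F\|_*\big(36D\Lambda\chi^{1/4}\big)^\ell .
\end{aligned}$$
For each $\ell$ there are at most $2^\ell$ degree sequences and at most $D^\ell$ partitions. Thus
$$\|\kappa\|\le\frac{\|F\|_*}N\sum_{\ell\ge0}\big(72D^2\Lambda\chi^{1/4}\big)^\ell\le84\sqrt{D\chi/N}.$$
Substituting into (12) completes the proof. ∎

## Appendix B. Analysis of the Practical Estimator

### B.1 Notation

The algorithm is scale invariant, so we take $\|\beta\|=1$. Then $\sigma\le n^{-5/2}(\log n)^{-1/2}$. Fix a set $S\supseteq\mathrm{supp}(\beta)$ of size $k$. Let $\mathcal U_s$ be the set of unit vectors with at most $s$ nonzero entries outside $S$.

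Let $m$ be the number of fixed points of $\Pi$, and put $\lambda=m/\sqrt n$. The assumptions give
$$\lambda\ge(1+\delta)\sqrt{n_0},\qquad n_0/m\le\sqrt{n_0/n}\le\sqrt{2/C_0}.$$

In this appendix, $y$ is the response before rescaling and $a_0=\sqrt n/\|y\|$. We write $T(a,b)$ and $\hat\nu(a,b)$ for the statistics computed from $ay$, and $\bar T=T-\mathbb ET$. Expectations are always taken with $(a,b)$ fixed.

In a moved row, $y_i$ is independent of $x_i$. Gaussian integration by parts therefore gives
$$\mathbb ET(a,b)=\lambda a\,\mathbb E\big[\partial_1g\big(a(x_1^\top\beta+w_1),x_1^\top b\big)\big]\,\beta.\tag{$*$}$$
We also use the following standard bounds, which hold with high probability when $C_0$ is large:
$$|a_0-1|\le1/\log p,\qquad\|w\|\le2\sigma\sqrt n,\qquad\|Xv\|\le2\sqrt n\|v\|\ \text{ for all $4k$-sparse }v.$$

### B.2 Proof of Theorem 2

Choose $\tau_*$ by Lemma 7. Stage I then visits a fixed finite set of values of $\tau$. Choose $J$ and $M$ by Lemma 4 for all of them. The constant $C_0$ is chosen last.

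**Step I: coarse estimation.** We claim that after each round $b\in\mathcal U_s$ for some deterministic $s=o(k)$, and $\langle b,\beta\rangle\ge\sqrt{1-\tau^2}$ for the updated $\tau$. The initial vector lies in $\mathcal U_1$, and the first round needs no condition on its correlation.

Consider one round. By $(*)$, Lemma 4 and the smoothness of $g_\tau$,
$$\mathbb ET(a_0,b)=\lambda A\beta,\qquad A\ge(1-\epsilon-o(1))/\tau^2.$$
By Lemma 6, $\tilde b$ has $o(k)$ nonzero entries outside $S$, and
$$\Big\|\frac{\tilde b}{\lambda A}-\beta\Big\|\le\frac{\tau^2}{1-\epsilon}\Big(\frac{1+\epsilon}{1+\delta}+\|g_\tau\|_\infty\sqrt{\frac{n_0}m}+o(1)\Big).$$
Since $\epsilon=\delta/10$, we have $(1+\epsilon)(1+\delta/2)<(1-\epsilon)(1+\delta)$. For large $C_0$, the right side is therefore at most $\tau^2/(1+\delta/2)<1$. Hence $\tilde b$ makes an acute angle with $\beta$, whose sine is at most the new $\tau$. This proves the claim.

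At the end of Stage I, $b$ is $2k$-sparse and $\|b-a_0\beta\|\le\tau_*/\sqrt2+o(1)\le\tau_*$.

**Step II: refinement.** By Lemma 7, the bound $\|b-a_0\beta\|\le\tau$ is preserved throughout Stage II. At its end,
$$\|X(b-a_0\beta)\|_\infty+\|w\|_\infty\le4n^{-2}(\log n)^{-1/4}.$$

**Step III: sorting.** The entries of $X\beta$ are independent standard normals. The probability that two of them are within $t$ of each other is at most $n^2t$. With high probability, $Xb$ and $\Pi^\top y$ are therefore both ordered in the same way as $X\beta$. The rearrangement inequality gives $\hat\Pi=\Pi$.

None of these probability bounds depends on $\Pi$ or $\beta$. ∎

### B.3 Supporting lemmas for Section 4

**Lemma 4.** *Fix $\tau\in(0,1]$, and let $(Y,Z)$ be a standard bivariate normal pair with correlation $r$. If $J$ and then $M$ are large enough, the following hold.*

- *If $r=0$, then $\mathbb Eg_\tau(Y,Z)^2\le1$.*
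- *If $r\ge\sqrt{1-\tau^2}$, then $\mathbb E\,\partial_1g_\tau(Y,Z)\ge(1-\epsilon)/\tau^2$. For $\tau=1$ this holds for every $r$.*

*The function $g_\tau$ and each of its derivatives are bounded.*

*Proof.* First replace $\ell$ by the identity in (4). By Fact 1, the two expectations become
$$(1-\epsilon/2)^2\tau^4\sum_{j\le J}(j+1)(1-\tau^2)^j\quad\text{and}\quad(1-\epsilon/2)\tau^2\sum_{j\le J}(j+1)\big(r\sqrt{1-\tau^2}\big)^j.$$
Since $\sum_{j\ge0}(j+1)(1-\tau^2)^j=\tau^{-4}$, both inequalities hold with slack for large $J$.

As $M\to\infty$, the function and its first derivatives converge locally uniformly to these polynomial versions, under a fixed polynomial envelope. The expectations therefore converge uniformly in $r$. Boundedness follows from that of $\ell$ and its derivatives. ∎

**Lemma 5.** *Let $f_i=f(x_i,y_i)$ satisfy $\sum_i\mathbb E|f_i|^j\le j!\,VK^{j-2}/2$ for all $j\ge2$. With probability at least $1-6e^{-t}$,*
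$$\Big|\sum_i(f_i-\mathbb Ef_i)\Big|\le3\big(\sqrt{2Vt}+Kt\big).\tag{14}$$
*Suppose that a family of such functions is indexed by a bounded number of bounded scalars and bounded $4k$-sparse vectors. Suppose also that the sums (with high probability) and their means are $p^{O(1)}$-Lipschitz in the index. Then, with high probability, (14) holds over the whole family with $t=Cn_0$, up to an additive error $1/p$.*

*Proof.* Write $y_i=x_{\pi(i)}^\top\beta+w_i$. The graph joining each moved row $i$ to $\pi(i)$ has maximum degree two, so it can be colored with three colors. Within one color the sets $\{i,\pi(i)\}$ are disjoint, so the $f_i$ are independent. Apply Fact 4 to each color.

For the second statement, take a union bound over a $p^{-C}$-net inside the index set. The logarithm of its size is $O(k\log p)=O(n_0)$. ∎

The Lipschitz condition holds for every family below. Indeed, $n\le p^B$, $\tau\ge n^{-3}$, and all entries of $X$ and $y$ are at most $p$ in magnitude with high probability.

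**Lemma 6.** *Fix $g=g_\tau$ and $s=o(k)$. There is $s'=o(k)$ such that, with high probability, the following hold for all $|a-1|\le1/\log p$ and all $b\in\mathcal U_s$.*

1. *$\hat\nu\le1+\|g\|_\infty\sqrt{m/n}+o(1)$.*
2. *The Stage I vector $\tilde b$ has at most $s'$ nonzero entries outside $S$.*
3. *$\|\tilde b-\mathbb ET(a,b)\|\le(\hat\nu+\epsilon+o(1))\sqrt{n_0}$.*

*Proof.* Put $\eta=1/\log p$, and let $\mathcal N\subseteq\mathcal U_s$ be an $\eta$-net with
$$\log|\mathcal N|\le s\log p+(k+s)\log(3/\eta)=o(n_0).$$
This small entropy allows the data to be reused without losing the constant.

Let $(a,b,v)$ and $(a',b',v')$ differ by at most $\eta$ in each component, where the vectors are $2k$-sparse unit vectors. Since $g$ has bounded derivatives, the summands of $\sqrt n\langle T,v\rangle$ at these two points differ by variables of sub-exponential norm $O(\eta)$. Lemma 5, with $V=O(n\eta^2)$ and $K=O(\eta)$, gives uniformly
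$$\big|\langle\bar T(a,b),v\rangle-\langle\bar T(a',b'),v'\rangle\big|\le C\eta\sqrt{n_0}.\tag{15}$$
The bounds in Section B.1 also give $|\hat\nu(a,b)-\hat\nu(a',b')|\le C\eta$.

*Part 1.* At a point $(1,b')$ with $b'\in\mathcal N$, each moved row has $\mathbb Eg^2\le1+o(1)$ by Lemma 4. Each unmoved row has $g^2\le\|g\|_\infty^2$. Apply (14) with $t=\log|\mathcal N|+k=o(n)$, and pass from the net to all $(a,b)$.

*Part 2.* Fix $b'\in\mathcal N$. Condition on $y$ and on the columns in $S\cup\mathrm{supp}(b')$. The other coordinates of $T(1,b')$ are independent $\mathcal N(0,\hat\nu^2)$ variables. Since $\hat\nu\le\|g\|_\infty$, each exceeds $(\hat\nu+\epsilon/3)\sqrt{2\log(p/k)}$ in magnitude with probability at most $(k/p)^{1+c}$.

For $\omega\ge\eta$, the probability of at least $\omega k$ exceedances is at most
$$\big(e(k/p)^c/\omega\big)^{\omega k}\le e^{-c'\omega n_0}.$$
Let $\omega\to0$ slowly enough for a union bound over $\mathcal N$.

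Now let $(a,b)$ be arbitrary, with nearest net point $b'$. The mean of $T$ vanishes outside $S$. By (15), at most $O(\eta^2k)$ coordinates outside $S$ differ between $T(a,b)$ and $T(1,b')$ by more than $(\epsilon/3)\sqrt{n_0/k}$. The two values of $\hat\nu$ differ by less than $\epsilon/3$. Part 2 follows with $s'=s+\omega k+O(\eta^2k)$.

*Part 3.* Apply (14) over the product of $\mathcal N$ and an $\eta$-net of $\mathcal U_{s'}$, again with $t=o(n_0)$. Together with (15), this gives
$$\sup_{a,b}\ \sup_{v\in\mathcal U_{s'}}|\langle\bar T(a,b),v\rangle|=o(\sqrt{n_0}).$$
Both $\tilde b$ and $\mathbb ET$ are supported on $I=S\cup\mathrm{supp}(\tilde b)$. Soft thresholding changes each coordinate by at most the threshold. Hence
$$\|\tilde b-\mathbb ET\|\le\|\bar T_I\|+(\hat\nu+\epsilon)\sqrt{2(k+s')\log(p/k)},$$
which proves Part 3. ∎

**Lemma 7.** *If $\tau_*$ is small enough and $C_0$ is large enough, the following holds with high probability. For every $\tau$ visited in Stage II and every $2k$-sparse $b$ with $\|b-a_0\beta\|\le\tau$, the updated vector $b^+$ satisfies $\|b^+-a_0\beta\|\le\tau/2$.*

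*Proof.* Fix $a\in[1/2,2]$ and $b$ with $\|b-a\beta\|\le\tau$. Put $r_i=ay_i-x_i^\top b$. Then $T=T_1+\tau^{-1}T_2\,b$, where
$$T_1=n^{-1/2}\sum_i\psi(r_i/\tau)x_i,\qquad T_2=n^{-1/2}\sum_i\psi'(r_i/\tau).$$

In an unmoved row, $r_i/\tau$ is a centered Gaussian with variance $v_0\le2$, because $\sigma=o(\tau)$. Direct integration gives $A:=\mathbb E\psi'(r_i/\tau)=(1+v_0)^{-3/2}\ge1/6$. By $(*)$,
$$\mathbb ET=(\lambda A/\tau)\,a\beta .$$

In a moved row, $r_i$ has variance at least $1/4$, so its density is at most one. Given $r_i$, the projection $x_i^\top v$ on a unit vector is Gaussian, with variance at most one and mean at most $2|r_i|$ in magnitude. Integrating over $r_i$ gives, for $j\ge2$,
$$\mathbb E|\psi(r_i/\tau)\,x_i^\top v|^j+\mathbb E|\psi'(r_i/\tau)|^j\le C^jj!\,\tau .$$
For an unmoved row, the same bound holds without the factor $\tau$.

Apply Lemma 5 with $V=C(m+n\tau)$ and $K=C$, including the $O(\log n)$ values of $\tau$ in the union bound. Uniformly over $a$, $b$ and $2k$-sparse unit vectors $v$, the deviations of $\langle T_1,v\rangle$ and $T_2$ from their means are at most
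$$C\,\frac{\sqrt{(m+n\tau)n_0}+n_0}{\sqrt n}\le\kappa\lambda,\qquad\kappa:=C'\big(C_0^{-1/4}+\sqrt{\tau_*}\big).$$
We can make $\kappa$ as small as needed.

Now take $a=a_0$. Writing $b=a\beta+(b-a\beta)$, we obtain
$$\frac\tau{\lambda A}\,T=(1+\xi)a\beta+E,\qquad|\xi|\le6\kappa,\qquad\max_{|I|\le2k}\|E_I\|\le12\kappa\tau .$$

For a $k$-sparse vector $x$, we have $\|\mathsf{thres}(x+E;k)-x\|\le2\max_{|I|\le2k}\|E_I\|$. To see this, restrict to the union of the two supports, where $\mathsf{thres}(x+E;k)$ is at least as close to $x+E$ as $x$ is.

Hence $\tilde b$ is a positive multiple of $a\beta+\Delta$, where $\Delta$ is $2k$-sparse and $\|\Delta\|\le48\kappa\tau$. Since $a\|y\|=\sqrt n$ and $\|\Pi X\beta\|=\|X\beta\|$,
$$\big|\,\|X(a\beta+\Delta)\|-\sqrt n\,\big|\le a\|w\|+\|X\Delta\|\le\sqrt n\,(4\sigma+2\|\Delta\|).$$
After normalization, $\|b^+-a\beta\|\le C(\kappa\tau+\sigma)\le\tau/2$. ∎

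## Appendix C. Useful Facts

**Fact 1 (Hermite polynomials).** We have $H_j'=\sqrt jH_{j-1}$ and $e^{tx-t^2/2}=\sum_jt^jH_j(x)/\sqrt{j!}$. A standard bivariate normal pair with correlation $r$ satisfies $\mathbb E[H_i(Y)H_j(Z)]=r^j\mathbf 1\{i=j\}$. For $|r|<1$, its density with respect to $\gamma$ is the Mehler kernel $\mathsf M_r(y,z)=\sum_jr^jH_j(y)H_j(z)$. A multivariate polynomial $\phi$ of degree at most $D$ satisfies $\|\nabla^d\phi\|^2\le D^d\|\phi\|^2$.

**Fact 2 (level-$d$ inequality).** Let $f$ be a probability density with respect to $\gamma$, with $\|f\|\le K$ and $K\ge e$. Its degree-$d$ Hermite component satisfies $\|f_d\|^2\le e^4(\log K)^d$. Indeed, Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) and Hölder's inequality give $t^{d/2}\|f_d\|\le\|f\|_{L^{1+t}}\le K^{2t}$ for $0<t\le1$. Take $t=1/\log K$.

**Fact 3 (Leonov and Shiryaev, 1959).** The joint cumulant of several products of variables is a sum over partitions of all the factors. A partition is included exactly when the bipartite incidence graph between its parts and the products is connected. It contributes the product of the joint cumulants of its parts. This is an algebraic identity, so it holds for every linear functional that maps $1$ to $1$.

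**Fact 4 (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).** If independent variables satisfy $\sum_i\mathbb E|f_i|^j\le j!\,VK^{j-2}/2$ for all $j\ge2$, then $|\sum_i(f_i-\mathbb Ef_i)|\le\sqrt{2Vt}+Kt$ with probability at least $1-2e^{-t}$.

**Fact 5 (approximation of a step; see Diakonikolas et al., 2010).** For $a,\varepsilon\in(0,1/2)$, there is a polynomial of degree $O(a^{-1}\log(1/\varepsilon))$ that maps $[-1,1]$ into $[0,1]$, is at most $\varepsilon$ on $[-1,-a]$, and is at least $1-\varepsilon$ on $[a,1]$. Any polynomial of degree $d$ that is bounded by one on $[-1,1]$ is bounded by $|2x|^d$ for $|x|\ge1$.
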